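# The Price of Zero Means in Elliptical Gamma Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much log-likelihood a mixture of mean-zero elliptical gamma distributions (EGDs) must lose when it may use arbitrarily many components. For $q$-pixel patches of a noisy, weakly dependent stationary source, the loss is either zero for all $q$ or $\frac12\log q+O(1)$. For independent pixels with a smooth, symmetric, light-tailed density, we find the loss up to $o(1)$. It depends only on the Fisher information for scale and on one integer: the largest dimension in which the pixel law is the marginal of a spherical law. Mean-zero Gaussians already attain this value, and no elliptical family improves on it. For the uniform law on a cube the loss is $\log q+\frac12\log(\pi e/54)+o(1)$, asymptotically within $0.65$ nats of the worst case over all symmetric log-concave laws.

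## 1 Introduction

Mixtures of elliptical distributions are effective models of image patches, whether their components are Gaussian [17], Student-$t$ [16], or elliptical gamma [9]. The components often share the mean zero, so that their scatter matrices and radial laws must carry all the structure of the data.

Hosseini, Sra, Theis and Bethge [9] build such mixtures from the EG densities

$$
p_{\rm eg}(x;\Sigma,a,b)\propto (x^\top\Sigma^{-1}x)^{a-q/2}\exp(-x^\top\Sigma^{-1}x/b),\qquad x\in\mathbb R^q,
$$

which are Gaussian when $a=q/2$. They motivate the model by its ability to approximate symmetric distributions, and they plot its log-likelihood against the number of components. The curve stays above that of Gaussian mixtures, by a shrinking margin.

We ask where such curves end. For a source $P$ on $\mathbb R^q$, define the *deficit*

$$
\Delta_{\rm eg}(P):=\inf\{D(P\|Q): Q\text{ is a finite mixture of mean-zero EGDs}\},
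$$

where $D$ is the Kullback–Leibler divergence. Define $\Delta_{\rm g}(P)\ge\Delta_{\rm eg}(P)$ in the same way with mean-zero Gaussians. The deficit is the expected log-likelihood that no amount of data or components can recover.

The approximation property quoted in [9] holds for elliptically symmetric laws. As we will see, it fails for laws that are only symmetric under $x\mapsto-x$, and the size of the failure can be computed.

### 1.1 Summary of main results

We first prove a dichotomy for stationary sources (Theorem 2). If mean-zero Gaussian mixtures miss the source at even one patch size, then both deficits equal $\frac12\log q+O(1)$.

We then identify the constant term for light-tailed product sources. In the smooth case (Theorem 4), both deficits equal

$$
\tfrac12\log\frac{qJ}{2\pi e}-\log m_k+o(1),\qquad m_k:=\frac{2}{\Gamma(k/2)}\Big(\frac{k}{2e}\Big)^{k/2}. \tag{1.1}
$$

Here $J$ is the Fisher information for scale, and $k$ is the largest dimension of a spherical law having the pixel law as its marginal. The cube has infinite Fisher information and twice the leading term (Theorem 5).

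All lower bounds hold for arbitrary mixtures of mean-zero elliptical laws, with no restriction on scatter matrices or radial laws. All upper bounds use only Gaussians.

## 2 Background

Logarithms are natural, and every source $P$ has a bounded density and a finite second moment. We write $|x|$ for the Euclidean norm and $\|x\|:=|x|/\sqrt q$. Let $g\sim N(0,I_q)$, $\zeta:=\|g\|$ and $u:=g/\zeta$. Then $\zeta$ is independent of $u$, with $\mathbb E\zeta^2=1$ and $\operatorname{Var}\zeta^2=2/q$.

Let $\mathcal E_q$ and $\mathcal G_q$ be the sets of laws of $Au$ and $Ag$, where $A$ is a random $q\times q$ matrix, possibly singular, independent of $g$. Thus $\mathcal E_q$ consists of all mixtures of mean-zero elliptical laws [7]. It contains $\mathcal G_q$, and multiplication by an independent copy of $\zeta$ maps it into $\mathcal G_q$. For fixed $A$, the singular value decomposition gives

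$$
Au\overset d=\sum\nolimits_j s_ju_je_j,\qquad Ag\overset d=\sum\nolimits_j s_jg_je_j, \tag{2.1}
$$

where $s_1\ge s_2\ge\dots\ge0$ and the $e_j$ are orthogonal with $\|e_j\|=1$.

The *Schoenberg class* $\Phi_k$ is the set of laws of the first coordinate of a spherically symmetric vector in $\mathbb R^k$. These classes decrease, and their intersection is the set $\mathcal G_1$ of Gaussian scale mixtures [14].

Both $\Phi_k$ and $\mathcal G_d$ are convex. They are also weakly closed, because tightness of the mixtures forces tightness of the mixing laws. By the Hahn–Banach theorem, a law outside such a class is *separated* from it by a bounded Lipschitz function. That is, the function has positive mean under the law and nonpositive mean throughout the class.

The first coordinate of any $Q\in\mathcal E_q$ has its law in $\Phi_q$. For $q\ge2$ this class omits the law of a fair sign, so some symmetric laws are not even weak limits of EGD mixtures.

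For upper bounds we may use infinite and singular mixtures.

**Lemma 1.** $\Delta_{\rm g}(P)=\inf_{Q\in\mathcal G_q}D(P\|Q)$.

*Proof.* See Appendix A. ∎

For lower bounds we use the variational inequality $D(P\|Q)\ge\int\log\phi\,dP-\log\int\phi\,dQ$. Take $\phi=\eta+\Lambda 1_Ee^{-v}$, with constants $\eta,\Lambda>0$, a set $E$, and a function $v$ with values in $[0,\infty]$. This gives

$$
D(P\|Q)\ge P(E)\log\Lambda+P(E^c)\log\eta-\int v\,dP-\log\Big(\eta+\Lambda\int_Ee^{-v}dQ\Big). \tag{2.2}
$$

We also need three classical inequalities.

* *Gaussian concentration.* An $L$-Lipschitz function of $g$ has variance at most $L^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$.
* *Stam* [15]. An absolutely continuous density $p$ on $\mathbb R$ with $j=\int p'^2/p<\infty$ has entropy at least $\frac12\log(2\pi e/j)$.
* *Carbery–Wright* [1]. A nonzero polynomial $H$ of degree at most $d$ satisfies $\mathbb P(|H(g)|\le\delta\|H\|_{L^2})\le Cd\,\delta^{1/d}$, with $C$ absolute.

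### 2.1 Approximation by mixtures

When the means are free, Gaussian mixtures have zero deficit under mild conditions; Nguyen [12] gives recent characterizations and a review. Khaled and Kohn [10] show that mixtures of elliptical copulas are not universal, but their obstruction is asymmetry of the target. We know of no earlier evaluation of the divergence from symmetric high-dimensional sources to $\mathcal E_q$ or $\mathcal G_q$.

The entries of $Ag$ form a random projection of the rows of $A$. Diaconis and Freedman [5] found that such projections typically resemble Gaussian scale mixtures. Quantitative versions appear in [3, 11], and a converse in [6]. The quantitative bounds require $s_1$ to be small. Density bounds for $\|Ag\|^2$, as in [8], instead deteriorate when all the $s_j$ are small. Lemma 3 combines these two mechanisms into a bound valid for every $A$.

Expression (1.1) has the form of the Clarke–Barron redundancy [2] of a one-parameter Bayes mixture with prior density $m_k$, and our upper bound is an instance of that phenomenon. The main work is the converse: no mixture over the whole elliptical family does better than one particular mixture over a scale parameter.

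## 3 A dichotomy for stationary sources

Let $(X_s)_{s\in\mathbb Z^r}$ be a stationary real field, and let $P_q$ be the law of a cubic patch with $q$ sites. Call the field *weakly dependent* if the average of the translates of $\chi$ over such a patch has variance $O(1/q)$, both for $\chi=X_0^2$ and for every bounded Lipschitz function $\chi$ of finitely many sites. Finitely dependent fields with finite fourth moments are examples.

**Theorem 2.** *Let $X=Y+\sigma Z$ be weakly dependent, where $Y$ is stationary, $Z$ is independent standard Gaussian white noise, and $\sigma>0$.*

1. *If $P_q\in\mathcal G_q$ for all patch sizes, then $\Delta_{\rm eg}(P_q)=\Delta_{\rm g}(P_q)=0$ for all $q$.*
2. *Otherwise both deficits equal $\frac12\log q+O(1)$.*

For independent pixels, the first case occurs exactly when the pixel law is a Gaussian scale mixture.

Call $F:\mathbb R^q\to\mathbb R$ a *witness* if it is 1-Lipschitz for $\|\cdot\|$ and has nonpositive mean under every mean-zero Gaussian, singular ones included. In particular $F(0)\le0$. The theorem rests on the fact that a Gaussian vector cannot make a witness positive while keeping its norm concentrated.

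**Lemma 3.** *Let $F$ be a witness, $X=\sum_js_jg_je_j$, $I$ an interval, and $0<a\le\varepsilon/2$. Let $B$ be an event determined by $g_2,\dots,g_q$. With $C$ absolute,*

$$
\begin{aligned}
&\text{(a)}\quad \mathbb P(F(X)\ge\varepsilon,\ \|X\|^2\in I)\le C\varepsilon^{-2}\min(1,s_1/\varepsilon)\,|I|,\\
&\text{(b)}\quad \mathbb P(F(X)\ge\varepsilon,\ \|X\|^2\in I,\ s_1|g_1|<a)\le C\varepsilon^{-3}a\,|I|,\\
&\text{(c)}\quad \mathbb P(B,\ \|X\|^2\in I,\ s_1|g_1|\ge a)\le a^{-2}\,\mathbb P(B)\,|I|.
\end{aligned}
$$

*Proof.* All three events are empty if $s_1=0$, so assume $s_1>0$. Let $\varphi$ be the standard normal density. The density of $s_j^2g_j^2$ at $y^2$, for $y>0$, is

$$
\varphi(y/s_j)/(s_jy)\le y^{-2}\min(1,s_j/y). \tag{3.1}
$$

Given the other variables, the condition $\|X\|^2\in I$ confines $s_j^2g_j^2$ to an interval of length $|I|$. This proves (c).

For (a), put $X''=\sum_{j\ge3}s_jg_je_j$. If $F(X)\ge\varepsilon$, then one of $s_1|g_1|$, $s_2|g_2|$ and $F(X'')$ is at least $\varepsilon/3$. The first two possibilities are covered by (3.1). The third requires $s_3>0$ and has probability at most $e^{-\varepsilon^2/18s_3^2}$. It is independent of $s_1^2g_1^2+s_2^2g_2^2$, whose density is at most $1/(2s_1s_2)\le1/(2s_3^2)$. Since

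$$
s_3^{-2}e^{-\varepsilon^2/18s_3^2}\le C\varepsilon^{-2}\min(1,s_3/\varepsilon),
$$

part (a) follows.

On the event in (b), the vector $X'=X-s_1g_1e_1$ satisfies $F(X')\ge\varepsilon/2$. Condition on $g_1$ and apply (a) to $X'$. The probability is at most $(a/s_1)\cdot C\varepsilon^{-3}s_2|I|$, and $s_2\le s_1$. ∎

*Proof of Theorem 2.* Part 1 follows from Lemma 1. For the upper bound in part 2, a direct computation gives

$$
D\big(N(y,\sigma^2I)\,\|\,N(0,\sigma^2I+yy^\top)\big)=\tfrac12\log(1+|y|^2/\sigma^2).
$$

Average over the patch $y$ of $Y$. Joint convexity of $D$, Lemma 1 and Jensen's inequality give

$$
\Delta_{\rm g}(P_q)\le\tfrac12\log\big(1+q\,\mathbb EY_0^2/\sigma^2\big). \tag{3.2}
$$

For the lower bound, let $\chi$ separate some $P_d$ from $\mathcal G_d$. Scale it to have Euclidean Lipschitz constant at most $d^{-1/2}$, and put $2\varepsilon=\int\chi\,dP_d$. Define $F(x)=q^{-1}\sum_b\chi(x_b)$, where $b$ runs over the $d$-site subcubes of the patch. Each site lies in at most $d$ subcubes, so $F$ is a witness by the Cauchy–Schwarz inequality.

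Let $Q\in\mathcal E_q$. Multiplication by an independent $\zeta$ turns $P_q$ and $Q$ into laws $P'$ and $Q'$, with $Q'\in\mathcal G_q$ and $D(P_q\|Q)\ge D(P'\|Q')$. For $X\sim P_q$ we have

$$
\mathbb EF(X)\to2\varepsilon,\qquad \operatorname{Var}F(X)=O(1/q),\qquad \mathbb E\|\zeta X-X\|^2=O(1/q).
$$

Hence $P'(F<\varepsilon)=O(1/q)$. By weak dependence and $\operatorname{Var}\zeta^2=2/q$, the function $v(x)=\sqrt q\,\big|\|x\|^2-\mathbb EX_0^2\big|$ has bounded mean under $P'$.

Summing Lemma 3(a) over intervals of length $q^{-1/2}$ gives $\sqrt q\int_{F\ge\varepsilon}e^{-v}dQ'\le C\varepsilon^{-2}$. Now (2.2), with $E=\{F\ge\varepsilon\}$, $\Lambda=\sqrt q$ and $\eta=1$, yields $D(P'\|Q')\ge\frac12\log q-O(1)$, uniformly in $Q$. ∎

## 4 Exact deficits for product sources

In this section $\mu$ is a law on $\mathbb R$ with a bounded even density $f$ and *light tails*:

$$
\int e^{ct^2}d\mu(t)<\infty\quad\text{for every }c>0.
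$$

Deficits are scale invariant, so we give $\mu$ unit variance. Light tails imply $\mu\notin\mathcal G_1$. Therefore the *index* $k:=\max\{j:\mu\in\Phi_j\}$ is finite.

**Theorem 4.** *Suppose $f$ is locally absolutely continuous and $J:=\int\ell^2d\mu<\infty$, where $\ell(t)=1+tf'(t)/f(t)$. Then $\Delta_{\rm eg}(\mu^{\otimes q})$ and $\Delta_{\rm g}(\mu^{\otimes q})$ both equal*

$$
\tfrac12\log\frac{qJ}{2\pi e}-\log m_k+o(1).
$$

**Theorem 5.** *For the uniform law on a centered cube in $\mathbb R^q$, both deficits equal*

$$
\log q-1-\log m_3+o(1)=\log q+\tfrac12\log\frac{\pi e}{54}+o(1).
$$

The two proofs share a construction and a converse, which we give first.

### 4.1 An optimal mixture

For $X\sim\mu^{\otimes q}$, put $T=\log\|X\|$ and $\Theta=X/\|X\|$. Let $h(T|\Theta)$ be the conditional differential entropy.

**Lemma 6.** $\Delta_{\rm g}(\mu^{\otimes q})\le-h(T|\Theta)-\log m_k+o(1)$.

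*Proof.* Let $v_1,\dots,v_q$ be i.i.d. spherical vectors in $\mathbb R^k$ with marginal $\mu$, and let $z\sim N(0,I_k)$ be independent of them. Let $Q$ be the law of $(v_i^\top z/\sqrt k)_{i\le q}$.

Conditioning on the $v_i$ shows that $Q\in\mathcal G_q$. Conditioning on $z$ shows that $Q$ is the law of $e^\xi X$, where $\xi=\log(|z|/\sqrt k)$ is independent of $X$ and has density

$$
\rho(t)=m_k\exp\big(kt-\tfrac k2(e^{2t}-1)\big).
$$

Thus $Q$ keeps the law of $\Theta$ and convolves the conditional law of $T$ with $\rho$. Let $T'$ be a conditionally independent copy of $T$ given $\Theta$. By Jensen's inequality,

$$
\begin{aligned}
D(\mu^{\otimes q}\|Q)&\le-h(T|\Theta)-\mathbb E\log\rho(T-T')\\
&=-h(T|\Theta)-\log m_k+\tfrac k2\big(\mathbb Ee^{2T-2T'}-1\big).
\end{aligned}
$$

Finally, $\mathbb Ee^{2T-2T'}\le(\mathbb E\|X\|^4\,\mathbb E\|X\|^{-4})^{1/2}\to1$. The negative moment converges because $\|X\|\to1$ in probability and, $f$ being bounded, $\mathbb P(\|X\|\le r)\le(Cr)^q$. Apply Lemma 1. ∎

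### 4.2 A bound for every elliptical law

Put $M_p(x)=q^{-1}\sum_ix_i^p-\int t^pd\mu$, so that $M_2(x)=\|x\|^2-1$. Call a sequence of compact sets $\mathcal T_q\subset\mathbb R^q$ *typical* if $\sup_{\mathcal T_q}|M_p|\to0$ for each integer $p\ge1$. We use three facts.

* **(T1)** For continuous $\chi$ of polynomial growth, $q^{-1}\sum_i\chi(x_i)\to\int\chi\,d\mu$ uniformly on $\mathcal T_q$, since $\mu$ is determined by its moments. By separating $\mu$ from $\mathcal G_1$, we obtain $\varepsilon>0$ and witnesses that are at least $\varepsilon$ on $\mathcal T_q$ for large $q$.
* **(T2)** A typical sequence stays typical when enlarged by dilations with factors $1+o(1)$, or by shifts $z$ of bounded Euclidean length. For shifts, use Hölder's inequality and $q^{-1}\sum_i|z_i|^p\le|z|^p/q$ for $p\ge2$.
* **(T3)** Some typical sequence has $\mu^{\otimes q}(\mathcal T_q)\ge1-q^{-1/2}$ for large $q$. Indeed, take $\{\max_{p\le p_q}|M_p|\le1/p_q\}$ with $p_q\to\infty$ slowly, and apply Chebyshev's inequality.

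Fix a function $\psi$ satisfying

$$
\psi'\in C_c^\infty(\mathbb R),\qquad\int\psi\,d\mu=0,\qquad\int t\psi'(t)\,d\mu=1. \tag{4.1}
$$

Put $S(x)=q^{-1}\sum_i\psi(x_i)$ and $\tau^2=\int\psi^2d\mu$. Near a typical set, $S$ estimates the logarithm of the scale. The next result says that no elliptical law concentrates this estimate more sharply than the mixture of Lemma 6.

**Proposition 7.** *Let $(\mathcal T_q)$ be typical, let $\lambda>0$, and let $\kappa\ge0$ be bounded and integrable on $\mathbb R$. Then*

$$
\limsup_{q\to\infty}\ \sup_{Q\in\mathcal E_q}\ \sqrt q\int_{\mathcal T_q}e^{-\lambda\sqrt q|M_2|}\,\kappa(\sqrt q\,S)\,dQ\le m_k\int\kappa .
$$

The index enters through the following rigidity lemma.

**Lemma 8.** *Let $(\mathcal T_q)$ be typical. Along a sequence of dimensions, let $s_j,e_j$ be as in (2.1), with $\sum_{j>k}s_j^2\ge\gamma>0$. Let $B_q$ be the event that the line $\mathbb Re_1+\sum_{j\ge2}s_jg_je_j$ contains a point $x\in\mathcal T_q$ with $\|x\|=1$. Then $\mathbb P(B_q)\to0$.*

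*Proof.* See Appendix B. ∎

*Proof of Proposition 7.* By linearity it suffices to treat any sequence of vectors $X=\sum_js_ju_je_j$. Let $\hat X=\zeta X$, which is Gaussian. Let $\mathcal T_q'$ consist of the points $cx$ with $x\in\mathcal T_q$, $c>0$ and $|c^2-1|\le2/\sqrt q$.

Every event $E\subset\{X\in\mathcal T_q\}$ determined by $u$ satisfies

$$
\mathbb P(E)\le2\,\mathbb P\big(E,\ |\zeta^2-1|\le2/\sqrt q\big). \tag{4.2}
$$

On the latter event, $\hat X\in\mathcal T'_q$ and $|M_2(\hat X)-M_2(X)|\le4/\sqrt q$ for large $q$. By (T1), (T2) and Lemma 3(a),

$$
\mathbb P\big(X\in\mathcal T_q,\ j\le\sqrt q|M_2(X)|\le j+1\big)\le C/\sqrt q
$$

uniformly in $j$. The region $\sqrt q|M_2|>L$ thus contributes $O(e^{-\lambda L})$, uniformly in $q$. We may therefore fix $L$, assume $|M_2|\le L/\sqrt q$ on $\mathcal T_q$, and drop the exponential weight.

Parts (b) and (c) of Lemma 3 now give, for small $a>0$ and any event $B$ determined by $g_2,\dots,g_q$,

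$$
\sqrt q\ \mathbb P\Big(\{\hat X\in\mathcal T_q'\}\cap\big(\{s_1|g_1|<a\}\cup B\big)\Big)\le C_L\big(a+a^{-2}\mathbb P(B)\big). \tag{4.3}
$$

After passing to a subsequence, there are two cases.

**Case I: $\sum_{j>k}s_j^2\ge\gamma>0$.** Suppose $\hat X\in\mathcal T_q'$ and $s_1|g_1|\ge a$. Changing the coefficient of $e_1$ by at most $(L+4)/(a\sqrt q)$ makes the norm exactly one. This shift has Euclidean length at most $(L+4)/a$. So the event $B_q$ of Lemma 8 occurs for a larger sequence of sets, which is typical by (T2).

Apply (4.3), and let $q\to\infty$ and then $a\to0$. With (4.2), this gives $\sqrt q\,\mathbb P(X\in\mathcal T_q)\to0$.

**Case II: $\sum_{j>k}s_j^2\to0$.** Write

$$
(u_1,\dots,u_k)=e^t\theta,\qquad (u_{k+1},\dots,u_q)=(q-e^{2t})^{1/2}\omega,\qquad|\theta|=|\omega|=1.
$$

The variables $t,\theta,\omega$ are independent, and $z=e^{2t}/q$ has law $\mathrm{Beta}(\frac k2,\frac{q-k}2)$. Using $1-z\le e^{-z}$, we bound the density of $t$ by

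$$
\frac{2z^{k/2}(1-z)^{(q-k-2)/2}}{\mathrm B(\frac k2,\frac{q-k}2)}\le m_k+o(1). \tag{4.4}
$$

In these coordinates,

$$
X=X(t)=e^tV+(1-z)^{1/2}W,\qquad V=\sum_{j\le k}s_j\theta_je_j,\quad W=\sqrt q\sum_{j>k}s_j\omega_je_j.
$$

Since $\mathbb E\|W\|^2\to0$, there are $\delta_q\to0$ with $\mathbb P(\|W\|>\delta_q)\to0$. This event is determined by $u$, and also by $g_{k+1},\dots,g_q$. By (4.2) and (4.3) it contributes $o(1)$. So does the event $z>1/2$, whose probability is at most $2k/q$.

Fix $\theta,\omega$ with $\|W\|\le\delta_q$. Let $K$ be the smallest interval containing every $t$ with $z\le1/2$ and $X(t)\in\mathcal T_q$. Each such $t$ has $e^t\|V\|=1+o(1)$. Hence $X(t)$ stays within $\|\cdot\|$-distance $o(1)$ of $\mathcal T_q$ throughout $K$.

We have $\dot X=X-(1-z)^{-1/2}W$, and $y\mapsto y\psi'(y)$ is Lipschitz. Therefore (T1) and (4.1) give

$$
\frac d{dt}S(X(t))=\frac1q\sum_iX_i\psi'(X_i)+O(\delta_q)=1+o(1)\quad\text{on }K,
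$$

uniformly in $\theta,\omega$. A change of variables yields $\sqrt q\int_K\kappa(\sqrt q\,S(X(t)))\,dt\le(1+o(1))\int\kappa$. Multiplying by (4.4) completes the proof. ∎

### 4.3 The smooth case: $J<\infty$

*Proof of Theorem 4.* Given $\Theta=\theta$, the density of $T$ is proportional to $e^{qt}\prod_if(e^t\theta_i)$. Its logarithmic derivative is $\sum_i\ell(X_i)$. Since $\int\ell\,d\mu=\int(tf)'dt=0$, its Fisher information averages to $qJ$. Stam's and Jensen's inequalities give $-h(T|\Theta)\le\frac12\log(qJ/2\pi e)$. Lemma 6 then gives the upper bound.

For the lower bound, apply (2.2) with $E=\mathcal T_q$ from (T3) and

$$
\Lambda=\sqrt{q/(2\pi\tau^2)},\qquad v=\lambda\sqrt q\,|M_2|+qS^2/(2\tau^2).
$$

Here $\int v\,d\mu^{\otimes q}\le C\lambda+\frac12$, with $C$ depending only on $\mu$. Take $\kappa$ in Proposition 7 to be the $N(0,\tau^2)$ density. Uniformly over $Q\in\mathcal E_q$, we obtain

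$$
D(\mu^{\otimes q}\|Q)\ge\tfrac12\log\frac q{2\pi e\tau^2}-C\lambda-\log(\eta+m_k)-o(1).
$$

Since $\lambda$ and $\eta$ are arbitrary, it remains to make $\tau^2$ approach $1/J$. Note that $J>0$, since $tf(t)$ is not constant. Take $\psi_0\in C_c^\infty$ tending to $-\ell$ in $L^2(\mu)$. Integration by parts gives $\int t\psi_0'\,d\mu=-\int\psi_0\ell\,d\mu\to J$. Centering $\psi_0$ and dividing by this integral produces functions satisfying (4.1), with $\tau^2\to1/J$. ∎

### 4.4 The nonsmooth case: the cube

For the cube, scale can be estimated to accuracy $1/q$, which is finer than Proposition 7 resolves. We bridge the difference by discarding a small fraction of the coordinates, which smooths every elliptical law in the radial direction.

*Proof of Theorem 5.* Let $\mu$ be uniform on $[-\sqrt3,\sqrt3]$. It is a marginal of the uniform law on a sphere in $\mathbb R^3$. Laws in $\Phi_j$ have kurtosis at least $3j/(j+2)$, and $\mu$ has kurtosis $9/5$, so $k=3$. Given $\Theta$, the variable $-T$ is a shifted exponential of rate $q$. Thus $-h(T|\Theta)=\log q-1$, and Lemma 6 gives the upper bound.

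For the lower bound, fix $\eta\in(0,\frac12)$ and $\lambda,h,\delta>0$, and put $n=\lfloor(1-\eta)q\rfloor$. Let $Q'\in\mathcal E_n$ be the marginal of $Q\in\mathcal E_q$ on the first $n$ coordinates. Then $D(\mu^{\otimes q}\|Q)\ge D(\mu^{\otimes n}\|Q')$.

The first $n$ rows of $A$ factor as an $n\times n$ matrix times a matrix with orthonormal rows. Hence $Q'$ is the law of $e^\xi X$, where $\xi$ is independent of $X$ and $e^{2\xi}\sim\mathrm{Beta}(\frac n2,\frac{q-n}2)$. The density of $\xi$ is

$$
\rho(t)\propto e^{nt}(1-e^{2t})^{(q-n)/2-1},\qquad t<0.
$$

By Stirling's formula, $\rho$ is uniformly exponentially small where $e^{2t}\ge1-\eta/2$. Where $e^{2t}\le1-\eta/4$, we have $(\log\rho)''\ge-K_\eta n$ for a constant $K_\eta$. Jensen's inequality therefore gives, uniformly in $t_0$,

$$
\rho(t_0)\le e^{K_\eta h^2}\frac{\sqrt n}{2h}\int_{|t-t_0|\le h/\sqrt n}\rho(t)\,dt+o(1). \tag{4.5}
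$$

Now work in dimension $n$. Take $\mathcal T_n$ from (T3), and let $\mathcal T_n'$ be the union of its dilations by $e^t$, $|t|\le h/\sqrt n$. Define

$$
\begin{aligned}
\Pi(x)&=n\,(|x|_\infty/\sqrt3)^n\,1\{|x|_\infty\le\sqrt3\},\\
G&=1_{\mathcal T_n}\,e^{-\lambda\sqrt n|M_2|}\,e^{-\sqrt n|S|/\delta},\\
G'&=1_{\mathcal T_n'}\,e^{-\lambda\sqrt n|M_2|}\,\kappa(\sqrt nS),\qquad\kappa(s)=e^{-(|s|-h-\delta)_+/\delta}.
\end{aligned}
$$

Note that $\int\Pi(e^tx)\,dt\le1$ for every $x$, and that $\int\kappa=2h+4\delta$.

Let $x\in\mathcal T_n$ and $|t|\le h/\sqrt n$, with $n$ large. Passing from $x$ to $e^tx$ changes $\sqrt nM_2$ by at most $3h$. By (T1) and (4.1), it changes $\sqrt nS$ by at most $h+\delta$. So $G(x)\le e^{3\lambda h}G'(e^tx)$. Combining this with (4.5) and Proposition 7,

$$
\begin{aligned}
\int\Pi G\,dQ'&\le\mathbb E\sup_{t_0}\rho(t_0)G(e^{t_0}X)\\
&\le e^{K_\eta h^2+3\lambda h}\frac{\sqrt n}{2h}\int G'dQ'+o(1)\\
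&\le e^{K_\eta h^2+3\lambda h}\,m_3\,(1+2\delta/h)+o(1).
\end{aligned}
$$

Apply (2.2) with $E=\mathcal T_n$, $\Lambda=n$ and $v=\log(n/\Pi)+\lambda\sqrt n|M_2|+\sqrt n|S|/\delta$. Under $\mu^{\otimes n}$, the first term of $v$ has mean one. We obtain

$$
\begin{aligned}
D(\mu^{\otimes q}\|Q)-\log q\ \ge{}&\log(1-\eta)-1-C\lambda-\tau/\delta\\
&-\log\big(\eta+e^{K_\eta h^2+3\lambda h}m_3(1+2\delta/h)\big)-o(1),
\end{aligned}
$$

uniformly in $Q$.

Choose $\psi$ in (4.1) to be an affine function of $t^{2p}$ on the support of $\mu$. Then $\tau^2=1/(4p+1)$, which is arbitrarily small. Letting $\tau,\delta,h,\lambda,\eta$ tend to zero in this order proves the theorem. ∎

The cube is nearly the hardest symmetric unimodal source.

**Proposition 9.** *Suppose $P$ has an even density that is nonincreasing along rays from the origin, as every symmetric log-concave density is. Then*

$$
\Delta_{\rm g}(P)\le\log q+\tfrac12\log\frac{\pi}{2e}+\frac1q.
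$$

*Proof.* The law $P$ is a mixture of uniform laws on symmetric star-shaped sets. It is therefore the law of $RY$, where $Y$ is symmetric and $R$ is independent with density $qr^{q-1}$ on $[0,1]$ (see [13]). Take $g_1$ independent of $Y$. The law of $|g_1|Y$ equals that of $g_1Y$, so it lies in $\mathcal G_q$. By Lemma 1 and data processing, the deficit is at most

$$
D(R\,\|\,|g_1|)=\log q-1+\tfrac1q+\tfrac12\log\tfrac\pi2+\tfrac12\mathbb ER^2.
$$

Now use $\mathbb ER^2\le1$. ∎

The gap between this bound and the deficit of the cube tends to $\frac12\log(27/e^2)<0.65$.

## 5 Application: pixel models and image patches

The table evaluates (1.1) for three kinds of pixel law satisfying the hypotheses of Theorem 4.

| Density, up to scale | $J$ | $k$ | Deficit, up to $o(1)$ |
|---|---|---|---|
| $\exp(-\lvert t\rvert^p)$, $p>2$ | $p$ | $3$ | $\frac12\log(e^2pq/108)$ |
| $(1-t^2)_+^\alpha$, $\alpha>1$ | $\frac{2\alpha+1}{\alpha-1}$ | $\lfloor2\alpha+3\rfloor$ | $\frac12\log\big(qJ/(2\pi e\,m_k^2)\big)$ |
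| any $f$ with $f(0)=0$ | $J$ | $1$ | $\frac12\log(qJ/4)$ |

In the first row, symmetric unimodal laws are scale mixtures of uniform laws, and so lie in $\Phi_3$. A continuous density in $\Phi_4$ is a scale mixture of semicircle densities. It thus satisfies $f(0)-f(t)\ge ct^2$ near zero, which fails for $p>2$.

In the second row, $f$ is a marginal of $(1-|x|^2)_+^{\alpha-(j-1)/2}$ on $\mathbb R^j$ when $j<2\alpha+3$, and of a sphere when $j=2\alpha+3$. Kurtosis excludes larger $j$. The constant term of the deficit therefore jumps whenever $2\alpha$ crosses an integer. In the third row, we use that densities in $\Phi_2$ are bounded below near zero.

Natural images have long-range dependence, and we do not claim that the lower bounds apply to them. The upper bound (3.2) needs no dependence assumption. At the noise level used in [9], $\sigma^2=0.002\operatorname{Var}Y_0$, it shows that zero means cost at most $8.1$ bits per centered $12\times12$ patch, or under $0.06$ bits per pixel.

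## 6 Discussion and future work

For the sources studied here, zero means cost only logarithmically many nats per patch, and freedom in the radial law does not remove that cost. EGD mixtures gain at most $O(1)$ over Gaussian mixtures in Theorem 2, and $o(1)$ in Theorems 4 and 5. This is compatible with the parsimony observed in [9], since our bounds place no limit on the number of components.

We have not determined the constant term for dependent sources, or for pixel laws with Gaussian or heavier tails. In the latter case a component may spread part of its variance over many small eigenvalues, which light tails rule out in Lemma 8. The exact worst case among symmetric log-concave laws also remains open, within the gap of $0.65$ nats.

## References

1. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
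2. B. Clarke and A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* 36, 1990.
3. S. Dasgupta, D. Hsu and N. Verma. A concentration theorem for projections. *UAI*, 2006. arXiv:1206.6813.
4. J. L. Doob. *Classical Potential Theory and Its Probabilistic Counterpart.* Springer, 1984.
5. P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 1984.
6. L. Dümbgen and P. Zerial. On low-dimensional projections of high-dimensional distributions. arXiv:1107.0417.
7. K.-T. Fang, S. Kotz and K. W. Ng. *Symmetric Multivariate and Related Distributions.* Chapman and Hall, 1990.
8. F. Götze, A. Naumov, V. Spokoiny and V. Ulyanov. Large ball probabilities, Gaussian comparison and anti-concentration. *Bernoulli* 25, 2019.
9. R. Hosseini, S. Sra, L. Theis and M. Bethge. Inference and mixture modeling with the elliptical gamma distribution. arXiv:1410.4812.
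10. M. Khaled and R. Kohn. On approximating copulas by finite mixtures. arXiv:1705.10440.
11. E. Meckes. Quantitative asymptotics of graphical projection pursuit. *Electron. Commun. Probab.* 14, 2009.
12. H. D. Nguyen. Characterisations of Kullback–Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.
13. R. Olshen and L. J. Savage. A generalized unimodality. *J. Appl. Probab.* 7, 1970.
14. I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.* 39, 1938.
15. A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2, 1959.
16. A. van den Oord and B. Schrauwen. The Student-$t$ mixture as a natural image patch prior with application to image compression. *J. Mach. Learn. Res.* 15, 2014.
17. D. Zoran and Y. Weiss. Natural images, Gaussian mixtures and dead leaves. *NIPS*, 2012.

## Appendix A: Finite mixtures suffice

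*Proof of Lemma 1.* Let $Q\in\mathcal G_q$ have $D(P\|Q)<\infty$. Let $p$ be the density of $P$, and $r$ the density of the absolutely continuous part of $Q$. Then $D(P\|Q)=\int p\log(p/r)$.

By the Fatou theorem for the heat kernel [4], the density $r_\delta$ of $Q*N(0,\delta I)$ tends to $r$ almost everywhere as $\delta\to0$. Let $\varphi_q$ be the standard Gaussian density, and let $0<\eta<1$. The functions

$$
\log\frac{p}{(1-\eta)r_\delta+\eta\varphi_q}
$$

are bounded above by $\log(p/\eta\varphi_q)$, which is $P$-integrable. The reverse Fatou lemma gives

$$
\limsup_{\delta\to0}D\big(p\,\|\,(1-\eta)r_\delta+\eta\varphi_q\big)\le D(P\|Q)-\log(1-\eta).
$$

Each $r_\delta$ mixes mean-zero Gaussians with covariances at least $\delta I$. Discretizing its mixing law exhibits it as a pointwise limit of finite mixtures. Apply the reverse Fatou lemma again, and let $\eta\to0$. ∎

## Appendix B: Proof of Lemma 8

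Suppose that $\mathbb P(B_q)\ge c>0$ along a subsequence. We use the Carbery–Wright inequality in the following form.

> $(*)$ If polynomials $H_q$ of bounded degree satisfy $|H_q(g)|\le\epsilon_q$ with probability bounded away from zero, then $\|H_q\|_{L^2}=O(\epsilon_q)$.

Put $Y=\sum_{j\ge2}s_jg_je_j$. On $B_q$ we have $\|Y\|\le1$, so $(*)$ gives $\sum_{j\ge2}s_j^2\le C$. Pass to a further subsequence on which $s_j\to\bar s_j$ for every $j\ge2$. Then $\bar s_j\to0$ as $j\to\infty$.

**Case I: $\bar s_{k+1}=0$.** We contradict the light tails of $\mu$. The integral $\int(|t|-R)_+^2d\mu$ decays in $R$ faster than any Gaussian. So we can choose $R>0$ with

$$
d_0^2:=\int(|t|-R)_+^2\,d\mu<\mathbb E\big(\sqrt\gamma\,|g_1|-R\big)_+^2=:d_1^2 .
$$

Let $G(x)=(q^{-1}\sum_i(|x_i|-R)_+^2)^{1/2}$. This is the $\|\cdot\|$-distance to $[-R,R]^q$, so it is even, convex and 1-Lipschitz.

Put $W=\sum_{j>k}s_jg_je_j$. The coordinate variances of $W$ average to at least $\gamma$, and $v\mapsto(\sqrt v\,|g_1|-R)_+^2$ is convex and nondecreasing. By symmetry of $W$ and Jensen's inequality, every fixed $y$ satisfies

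$$
\mathbb E\,G(y+W)^2\ge\mathbb E\,G(W)^2\ge d_1^2 .
$$

Moreover, $\operatorname{Var}G(y+W)\le s_{k+1}^2\to0$.

Let $\delta=(d_1-d_0)/3$, and take a $\delta$-net of the unit ball of $\operatorname{span}(e_1,\dots,e_k)$, with size independent of $q$. By Chebyshev's inequality and a union bound, with probability tending to one, $G(y+W)\ge d_0+\delta$ for all $y$ in that ball. On $B_q$, however, some such $y+W$ lies in $\mathcal T_q$, where $G=d_0+o(1)$ by (T1). This is a contradiction.

**Case II: $\bar s_{k+1}>0$.** We contradict $\mu\notin\Phi_{k+1}$. Note that $\bar s_2>0$.

*Step 1: the moment conditions extend beyond $B_q$.* Fix $p$. Divide $M_p(te_1+Y)$, as a polynomial in $t$, by $t^2+\|Y\|^2-1$. The remainder is $\alpha_p+t\beta_p$, where $\alpha_p,\beta_p$ are polynomials of degree at most $p$ in $g_2,\dots,g_q$. Thus

$$
M_p(te_1+Y)=\alpha_p+t\beta_p\quad\text{whenever }\|te_1+Y\|=1. \tag{B.1}
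$$

We claim that $\mathbb E(\alpha_p^2+\beta_p^2)\to0$. Otherwise it is bounded below along a subsequence. Rescale the pair there to $\alpha,\beta$ with $\mathbb E(\alpha^2+\beta^2)=1$. On $B_q$ there is a $t$ with $t^2=1-\|Y\|^2$ and $\alpha+t\beta=o(1)$, uniformly. For this $t$,

$$
H:=\alpha^2+(\|Y\|^2-1)\beta^2=(\alpha+t\beta)(\alpha-t\beta).
$$

By Markov's inequality, $|\alpha|+|\beta|\le4/c$ outside an event of probability at most $c/2$. So $H=o(1)$ with probability at least $c/2$, and $(*)$ gives $\|H\|_{L^2}\to0$.

On the event $\|Y\|^2\ge2$ we have $\alpha^2+\beta^2\le H$. This event has probability bounded away from zero, because $\bar s_2>0$. A second application of $(*)$ gives $\mathbb E(\alpha^2+\beta^2)\to0$, a contradiction. The claim follows.

*Step 2: splitting off the small eigenvalues.* Fix a small $\eta>0$. Choose $N\ge k+1$ with $\bar s_N>0$ and $\bar s_{N+1}<\eta$. Now put $W=\sum_{j>N}s_jg_je_j$ and $b=\mathbb E\|W\|^2$. For large $q$,

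$$
\operatorname{Var}\|W\|^2=2\sum_{j>N}s_j^4\le2C\eta^2.
$$

Choose $c'>0$, independent of $\eta$, with $\mathbb P(s_2^2g_2^2<2c')\le c/2$ for large $q$. Since $\|Y\|\le1$ on $B_q$, we get $\mathbb P(\|W\|^2\le1-2c')\ge c/2$. For small $\eta$, Chebyshev's inequality then forces

$$
b\le1-c',\qquad\mathbb P(\|W\|>1)=O(\eta^2).
$$

Here and below, the constants in $O(\cdot)$ do not depend on $\eta$ or $q$.

*Step 3: averaging over a sphere.* Let $\theta$ be uniform on the Euclidean unit sphere of $\mathbb R^N$, independent of $W$. Put $V=\sum_{j\le N}\theta_je_j$, and define

$$
x=(1-\|W\|^2)_+^{1/2}\,V+W,\qquad\tilde x=(1-b)^{1/2}\,V+W.
$$

When $\|W\|\le1$ we have $\|x\|=1$, and (B.1) applies to $x$. The corresponding values of $t,g_2,\dots,g_N$ are bounded uniformly in $q$, because $\bar s_N>0$.

Expand $\alpha_p$ and $\beta_p$ in Hermite polynomials of $g_2,\dots,g_N$. By Step 1, the finitely many coefficients, which are functions of $g_{N+1},\dots,g_q$, tend to zero in $L^2$. Hence $M_p(x)\,1\{\|W\|\le1\}\to0$ in probability for every $p$.

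Let $\chi$ be a bounded Lipschitz function separating $\mu$ from $\Phi_{k+1}$. The method of moments gives

$$
\mathbb E\,\frac1q\sum_i\chi(x_i)\ge\int\chi\,d\mu-O(\eta^2)-o(1).
$$

Also $\mathbb E\|x-\tilde x\|^2\le\mathbb E\big|\|W\|^2-b\big|=O(\eta)$. So replacing $x$ by $\tilde x$ changes the left side by $O(\sqrt\eta)$.

Each coordinate $\tilde x_i$ is distributed as the first coordinate of $r_i\theta+\sigma_iz$, for some constants $r_i,\sigma_i$ and an independent $z\sim N(0,I_N)$. That vector is spherically symmetric. The law of $\tilde x_i$ therefore lies in $\Phi_N\subset\Phi_{k+1}$, so $\mathbb E\chi(\tilde x_i)\le0$.

We conclude that $0<\int\chi\,d\mu\le O(\sqrt\eta)$, which is false for small $\eta$. ∎
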